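\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title[Sharp range for local fields in the GS model]{Sharp Range of the Limiting Law of Local Fields for the High-Temperature Ghatak-Sherrington Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
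We consider the Ghatak-Sherrington model with $N$ spins in $\{0,\pm1,\ldots,\pm S\}$, inverse temperature $0<\beta<1/(2S^2)$, and arbitrary crystal and external fields. Chen and Fierro showed that at sufficiently high temperature one local field, tested against a smooth function, follows a random Gaussian mixture. We determine for how many sites, and down to which scale, this law holds. Smooth both the quenched joint law of $n$ local fields and the product of the mixtures by Gaussian noise of size $\delta\le1$. Their total variation distance tends to zero in probability if and only if $n=o(\sqrt N)$ and $(sN-n\log(1/\delta))/\sqrt N\to+\infty$, where $s>0$ is the entropy per spin. When $n\log(1/\delta)\le(s-\varepsilon)N$, the distance has the exact order $\min(1,n/\sqrt N)$.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

In a mean field spin glass, each spin interacts with the rest of the system through one number, its local field. The law of this field under the Gibbs measure underlies the Thouless-Anderson-Palmer (TAP) equations \cite{TAP}. For the Sherrington-Kirkpatrick (SK) model \cite{SK} at high temperature, Talagrand \cite[Section 1.7]{Tal11} proved that the centered cavity field is asymptotically Gaussian. Chatterjee \cite{Cha} used Stein's method to show that the local field is a mixture of two Gaussians, and W.-K.~Chen \cite{Chen} obtained the rate $N^{-1/2}$ in all moments for smooth test functions.

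Several works concern joint laws. Wee and Tatikonda \cite{WT1,WT2} treat a fixed number of cavity fields with bounded Lipschitz test functions, and deduce asymptotic independence of spins. Reeves \cite{Ree} gives quantitative bounds for Gaussian projections of general vectors with small overlap. For spins rather than fields, the scale $n=o(\sqrt N)$ appears in Talagrand's study of the zero-field SK model \cite{Tal98}. Local limit theorems on exponentially small scales were recently obtained for a different observable, the energy, in \cite{DOS}.

The Ghatak-Sherrington (GS) model \cite{GS} allows more spin values and has a crystal field. At sufficiently high temperature, Auffinger and C.~X.~Chen \cite{AC} proved its TAP equations, and Sheng and Wu \cite{SW} proved a central limit theorem for its overlaps. Building on these works, Y.~Chen and Fierro \cite{CF} identified the law of one local field as a random mixture of $2S+1$ Gaussians. Their error bound is $O(N^{-1/2})$ in all moments, for each fixed smooth test function.

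Here we find the exact range of this law, for $\beta<1/(2S^2)$. The number of sites may grow with $N$, and the approximation holds in total variation at a resolution that may be exponentially small. The law fails in two ways only: correlations between sites become visible at $n\asymp\sqrt N$, and individual configurations become visible at a scale set by the entropy. We also show that our rate is optimal for every $n\ge1$.

\subsection{Definitions}

Let $S\ge1$ be an integer and $\cS=\{0,\pm1,\ldots,\pm S\}$. Let $(g_{ij})_{i<j}$ be independent standard Gaussian variables, and put $g_{ji}=g_{ij}$ and $g_{ii}=0$. For $\sigma\in\cS^N$, the Hamiltonian and the local fields are
\[
H_N(\sigma)=\frac\beta{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j+D\sum_i\sigma_i^2+h\sum_i\sigma_i,
\qquad l_i=\frac1{\sqrt N}\sum_jg_{ij}\sigma_j .
\]
The Gibbs measure is $G(\sigma)=e^{H_N(\sigma)}/Z_N$. We write $\la\cdot\ra$ for the average over independent replicas from $G$, and $\E$ for the average over the disorder. Throughout the paper,
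\begin{equation}\label{eq:HT}
0<\beta<\frac1{2S^2},\qquad D,h\in\R .
\end{equation}
The temperature threshold in \cite{CF} is not explicit. For comparison, the condition used in the proof of \cite[Proposition 2]{AC} forces $\beta S^2<1/5$.

Given $0\le q\le p\le S^2$, set $v=p-q$ and $\widetilde D=D+\beta^2v/2$. For $z\in\R$, define a probability on $\cS$ by
\[
\pi_z(m)=\frac{e^{\widetilde Dm^2+m(\beta z+h)}}{\widetilde W(\beta z+h)},\qquad
\widetilde W(x)=\sum_{m\in\cS}e^{\widetilde Dm^2+mx}.
\]
With $Z$ standard Gaussian, we take $(p,q)$ to solve
\begin{equation}\label{eq:pq}
p=\E\sum_mm^2\pi_{\sqrt qZ}(m),\qquad q=\E\Big(\sum_mm\,\pi_{\sqrt qZ}(m)\Big)^2 .
\end{equation}
A solution exists by Brouwer's theorem. It is unique because Lemma~\ref{lem:conc} applies to every solution. Note that $v>0$, and that $q>0$ when $h\ne0$. The entropy per spin is
\begin{equation}\label{eq:s}
s=\E\,\mathrm{Ent}(\pi_{\sqrt qZ})-\frac{\beta^2v^2}4,\qquad \mathrm{Ent}(\pi)=-\sum_m\pi(m)\log\pi(m).
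\end{equation}
Since $\mathrm{Ent}(\pi)\ge1-\sum_m\pi(m)^2\ge\mathrm{Var}(\pi)/(2S^2)$, we have $s\ge v/(2S^2)-v/(16S^2)>0$.

The Gaussian mixture and the centering of \cite{CF} are
\[
\nu_z=\sum_{m\in\cS}\pi_z(m)\,\cN(z+\beta vm,v),\qquad \gamma_i=\la l_i\ra-\beta v\la\sigma_i\ra .
\]
For $z\in\R^n$, the symbols $\pi_z$ and $\nu_z$ denote the corresponding product measures. Let $\mu_n$ be the law of $(l_1,\ldots,l_n)$ under $G$, and let $\gamma=(\gamma_1,\ldots,\gamma_n)$.

The measure $\mu_n$ is discrete, so a comparison in total variation requires a resolution. For a measure $\alpha$ on $\R^n$, let $\alpha^\delta=\alpha*\cN(0,\delta^2I)$. With $\|\alpha-\alpha'\|_\TV=\sup_B|\alpha(B)-\alpha'(B)|$, define for $1\le n\le N$ and $0<\delta\le1$
\[
d_N(n,\delta)=\|\mu_n^\delta-\nu_\gamma^\delta\|_\TV,\qquad
u=\frac{n\log(1/\delta)-sN}{\sqrt N},\qquad u_-=\max(-u,0).
\]
The distance $d_N(n,\delta)$ is nondecreasing in $n$ and nonincreasing in $\delta$. Positive constants $c,C$ may depend on $\beta,D,h,S$ and on the moment index $k$. They do not depend on $N,n,\delta$ unless we say so.

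\subsection{Main results}

We start with cavity fields. Let $J$ be an $n\times N$ standard Gaussian matrix independent of the disorder. Let $\lambda_n$ be the law of $J\sigma/\sqrt N$ under $G$, and let $r=J\la\sigma\ra/\sqrt N$.

\begin{theorem}[Joint law of cavity fields]\label{thm:cavity}
Assume \eqref{eq:HT}. For all integers $k\ge1$ and $1\le n\le N$, and all $0<\delta\le1$,
\[
\E\|\lambda_n^\delta-\cN(r,vI)^\delta\|_\TV^{2k}\le C\Big(\frac{n^2}N\Big)^k+Ce^{-cu_-^2}.
\]
\end{theorem}

\begin{theorem}[Joint law of local fields]\label{thm:local}
Assume \eqref{eq:HT}. For all integers $k\ge1$ and $1\le n\le N$, and all $0<\delta\le1$,
\[
\E\,d_N(n,\delta)^{2k}\le C\Big(\frac{n^2}N\Big)^k+Ce^{-cu_-^2}.
\]
\end{theorem}

Neither term in Theorem~\ref{thm:local} can be dropped.

\begin{theorem}[Sharpness]\label{thm:sharp}
Assume \eqref{eq:HT}, and let $1\le n\le N$ and $0<\delta\le1$ depend on $N$ in any way.
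\begin{enumerate}
\item[(i)] For $N\ge C$, we have $\E\,d_N(n,\delta)\ge c\min(1,n/\sqrt N)$.
\item[(ii)] The distance is approximated by the mass of the heavy configurations:
\[
\E\big|d_N(n,\delta)-G\{\sigma:G(\sigma)>\delta^n\}\big|\le C\,\frac{n+\log N}{\sqrt N}.
\]
\item[(iii)] $d_N(n,\delta)\to0$ in probability if and only if $n/\sqrt N\to0$ and $u\to-\infty$.
\item[(iv)] $d_N(n,\delta)\to1$ in probability if $n/\sqrt N\to\infty$ or $u\to+\infty$.
\end{enumerate}
\end{theorem}

For one site and $\delta=e^{-aN}$, the expected distance is therefore of exact order $N^{-1/2}$ when $0\le a<s$, and it tends to one when $a>s$. The upper bound also has consequences that involve no smoothing.

\begin{corollary}\label{cor}
Assume \eqref{eq:HT}, and fix an integer $k\ge1$ and $\varepsilon>0$. Each of the following has $2k$-th moment at most $C(n^2/N)^k$.
\begin{enumerate}
\item[(a)] The sum $\sum_I|\mu_n(I)-\nu_\gamma(I)|$ over the cubes $I=\delta(j+[0,1)^n)$, $j\in\mathbb Z^n$, provided $0<\delta\le1$ and $n\log(1/\delta)\le(s-\varepsilon)N$. Here $C$ depends on $\varepsilon$.
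\item[(b)] The supremum of $|\mu_n(I)-\nu_\gamma(I)|$ over all products $I$ of $n$ intervals.
\item[(c)] For fixed $n$, the supremum of $|\la U(l_1,\ldots,l_n)\ra-\int U\,d\nu_\gamma|$ over all $U\in C^1(\R^n)$ with $|U(x)|+|\nabla U(x)|\le e^{c|x|^2}$. Here $c$ and $C$ depend on $n$.
\end{enumerate}
\end{corollary}

Taking $n=1$ and a single smooth $U$ in (c) gives the estimate of \cite[Theorem 1.2]{CF} for every $\beta$ satisfying \eqref{eq:HT}.

\subsection{Structure of the paper}

Section~\ref{sec:cavity} treats the cavity fields, in a form that survives exponential tilting. It adapts three known ideas. Overlap concentration comes from Lata{\l}a's argument for the SK model \cite[Section 1.4]{Tal11}. The cancellation in Lemma~\ref{lem:point} is that of \cite{Tal11,Chen,CF}, applied to a density instead of a test function. The truncated second moment in Lemma~\ref{lem:small} is modeled on soft covering in information theory \cite{Wyn,HV}; see \cite{GGNP} for Gaussian-smoothed distances.

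Section~\ref{sec:local} passes to local fields by means of the Hellinger distance, which was used for the cavity marginal of one spin in \cite{MRS}. Section~\ref{sec:sharp} proves the lower bounds. We take $N$ large throughout, since bounded $N$ only affects constants.

\section{Proof of Theorem~\ref{thm:cavity}}\label{sec:cavity}

To prepare for the cavity decomposition, we work with $M$ spins, where $N-\sqrt N\le M\le N$. Let $H_-(\rho)$, $\rho\in\cS^M$, be defined as $H_N$ with the sums restricted to $M$ sites, keeping the factor $\beta/\sqrt N$. Write $Z_-$, $G_-$ and $\la\cdot\ra_-$ for the associated objects. The case $M=N$ is the original model.

Let $R_{ab}=\rho^a\cdot\rho^b/N$ and $\bar m=\E\sum_mm\,\pi_{\sqrt qZ}(m)$. For $a\ne b$, put
\[
X_{ab}=\sqrt N(R_{ab}-q),\qquad X_{aa}=\sqrt N(R_{aa}-p),\qquad X_a=\frac1{\sqrt N}\Big(\sum_i\rho_i^a-N\bar m\Big).
\]
We call a function $X$ of replicas and disorder \emph{sub-Gaussian} if $\E\la e^{cX^2}\ra_-\le C$. This property is preserved by finite sums and, by Jensen's inequality, by averaging over some of the replicas.

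\begin{lemma}\label{lem:conc}
The variables $X_{11}$, $X_{12}$ and $X_1$ are sub-Gaussian. Moreover, $\E\log Z_N=NF_*+O(1)$, where
$F_*=\E\log\widetilde W(\beta\sqrt qZ+h)-\beta^2(p^2-q^2)/4$.
\end{lemma}

\begin{proof}
Let $H^0$ be the interaction part of $H_-$. Its covariance is
\begin{equation}\label{eq:cov}
\mathcal C_{ab}=\frac{\beta^2}N\sum_{i<j}\rho_i^a\rho_j^a\rho_i^b\rho_j^b=\frac{\beta^2N}2R_{ab}^2+O(1).
\end{equation}
With independent standard Gaussians $z_i$, let $\la\cdot\ra_t$ correspond to the Hamiltonian
\[
\sqrt t\,H^0(\rho)+\sum_i\big(\beta\sqrt{(1-t)q}\,z_i+h\big)\rho_i+\Big(D+(1-t)\frac{\beta^2v}2\Big)\sum_i\rho_i^2 .
\]
For $F=F(\rho^1,\rho^2)$, Gaussian integration by parts gives
\[
\frac d{dt}\E\la F\ra_t=\E\big\la F\,(U_{11}+U_{22}-2U_{33}+2U_{12}-4U_{13}-4U_{23}+6U_{34})\big\ra_t,
\]
where, for $a\ne b$,
\begin{align*}
U_{ab}&=\tfrac12(\mathcal C_{ab}-\beta^2qNR_{ab})=\tfrac{\beta^2}4(X_{ab}^2-Nq^2)+O(1),\\
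U_{aa}&=\tfrac12(\mathcal C_{aa}-\beta^2(q+v)NR_{aa})=\tfrac{\beta^2}4(X_{aa}^2-Np^2)+O(1).
\end{align*}
The constants $Nq^2$ and $Np^2$ cancel in the derivative.

Fix $\epsilon>0$ and $\lambda_0$ with $\beta^2<\lambda_0<1/(4S^4+4\epsilon S^2)$. Let
$\cX=X_{11}^2+X_{22}^2+2X_{12}^2+\epsilon(X_1^2+X_2^2)$ and $F=e^{\lambda\cX}$ with $\lambda\ge0$. We drop the negative terms and use
$6\la FX_{34}^2\ra_t\le3\la F\ra_t\la\cX\ra_t\le3\la F\cX\ra_t$. This gives
\[
\frac d{dt}\E\la F\ra_t\le\beta^2\E\la F\cX\ra_t+C\E\la F\ra_t .
\]
Taking $\lambda=\lambda_0-\beta^2t$, we obtain $\E\la e^{(\lambda_0-\beta^2t)\cX}\ra_t\le C\E\la e^{\lambda_0\cX}\ra_0$.

Under $\E\la\cdot\ra_0$, the vectors
$((\rho_i^1)^2,(\rho_i^2)^2,\sqrt2\rho_i^1\rho_i^2,\sqrt\epsilon\rho_i^1,\sqrt\epsilon\rho_i^2)$
are i.i.d. Their range has squared diameter at most $8S^4+8\epsilon S^2$, because $\|xx^\top-yy^\top\|_{\rm HS}^2\le|x|^4+|y|^4$. Let $V$ be their centered sum divided by $\sqrt N$. By Hoeffding's lemma, every unit projection of $V$ has variance proxy $2S^4+2\epsilon S^2$. Gaussian linearization of the square then bounds $\E\la e^{\lambda|V|^2}\ra_0$ for each $\lambda<1/(4S^4+4\epsilon S^2)$. By \eqref{eq:pq} and $N-M\le\sqrt N$, we have $\sqrt\cX\le|V|+C$. Hence $\E\la e^{\lambda_0\cX}\ra_0\le C$, which proves the first claim, uniformly in $t$.

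For $M=N$, the expected logarithm of the interpolating partition function has derivative $\E\la U_{11}-U_{12}\ra_t=-\beta^2N(p^2-q^2)/4+O(1)$. Integration gives the second claim.
\end{proof}

Next we describe the size of the atoms of $G$. Set
\[
Y(\sigma)=\frac{-\log G(\sigma)-sN}{\sqrt N},\qquad\text{so that}\qquad\{G(\sigma)>\delta^n\}=\{Y<u\}.
\]

\begin{lemma}\label{lem:atoms}
The variable $Y$ is sub-Gaussian. For every interval $I$ and every $x\in\R$,
\[
\E\,G\{Y\in I\}\le C(|I|+N^{-1/2}),\qquad\liminf_{N\to\infty}\E\,G\{Y<x\}>0 .
\]
\end{lemma}

\begin{proof}
Take $M=N$ and $e_0=\beta^2(p^2-q^2)/2>0$. Writing $\la\cdot\ra_2$ for the average over the second replica, put
\[
\mathcal E=\frac{H^0-Ne_0}{\sqrt N},\qquad\Omega=\frac{\mathcal C_{11}-\la\mathcal C_{12}\ra_2-Ne_0}{\sqrt N},\qquad\Xi=\mathcal E-\Omega .
\]
By \eqref{eq:cov} and Lemma~\ref{lem:conc}, $\Omega$ is sub-Gaussian. For the functions $\phi$ of $\sigma$ and the disorder used below, integration by parts gives
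\begin{equation}\label{eq:ibp}
\E\la\Xi\phi\ra=\E\la\mathcal D\phi\ra,\qquad\mathcal D=\frac\beta N\sum_{i<j}\sigma_i\sigma_j\frac\partial{\partial g_{ij}} .
\end{equation}
Here $\mathcal D\mathcal E=\mathcal C_{11}/N\le C$ and $\mathcal DY=-e_0-\Omega/\sqrt N$.

The choice $\phi=\mathcal E^{2j-1}$ yields $\|\mathcal E\|_{2j}^2\le\|\Omega\|_{2j}\|\mathcal E\|_{2j}+Cj$, with norms taken under $\E\la\cdot\ra$. So $\mathcal E$ is sub-Gaussian. Integration by parts in $Z$ gives
\[
\E\,\mathrm{Ent}(\pi_{\sqrt qZ})=\E\log\widetilde W(\beta\sqrt qZ+h)-\widetilde Dp-h\bar m-\beta^2qv .
\]
Thus \eqref{eq:s} reads $s=F_*-e_0-Dp-h\bar m$, and
\[
Y=N^{-1/2}(\log Z_N-NF_*)-\mathcal E-DX_{11}-hX_1 .
\]
The function $\log Z_N$ is $C\sqrt N$-Lipschitz in the disorder. Gaussian concentration and Lemma~\ref{lem:conc} now show that $Y$ is sub-Gaussian.

For the second claim we may assume $0<|I|<\infty$. Choose a smooth $\psi$ with $\one_I\le\psi'\le1$ and $|\psi|\le2|I|$. Then \eqref{eq:ibp} with $\phi=\psi(Y)$ gives $e_0\E\la\psi'(Y)\ra\le C|I|+CN^{-1/2}$.

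If the last claim fails, then $(Y,\Xi)$ has a subsequential limit $(Y_\infty,\Xi_\infty)$ in law with $Y_\infty\ge x$ almost surely. By \eqref{eq:ibp} with $\phi=e^{-tY}$ and uniform integrability, $\E\,\Xi_\infty e^{-tY_\infty}=te_0\E e^{-tY_\infty}$. For $t>0$, Jensen's inequality then gives
\[
e^{ct^2e_0^2}\le\frac{\E e^{c\Xi_\infty^2-tY_\infty}}{\E e^{-tY_\infty}}\le Ce^{t(\E Y_\infty-x)},
\]
which is false for large $t$.
\end{proof}

Now let $J$ be an $n\times M$ standard Gaussian matrix independent of $H_-$. Put
\[
b=\frac{\la\rho\ra_-}{\sqrt N},\qquad w=\frac\rho{\sqrt N}-b,\qquad y=\frac{J\rho}{\sqrt N},\qquad r=Jb .
\]
Let $\mathbf e=b/|b|$ if $b\ne0$, and $\mathbf e=0$ otherwise. Set $\eta=J\mathbf e$ and $w_\perp=w-(w\cdot\mathbf e)\mathbf e$, so that $r=|b|\eta$. For $2k$ replicas, define
\[
T_i=w^i\cdot\mathbf e,\qquad T_{ij}=w_\perp^i\cdot w_\perp^j-v\one_{i=j}.
\]
Let $\mathbf T$ be the array of the $T_i$ and the $T_{ij}$ with $i\le j$, and let $T$ be the largest absolute value of its entries. Note that $T\le C$.

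\begin{lemma}\label{lem:T}
The variable $\sqrt N\,T$ is sub-Gaussian.
\end{lemma}

\begin{proof}
Each of $|b|^2-q$, $w^i\cdot b$ and $w^i\cdot w^j-v\one_{i=j}$ is a fixed linear combination of partial Gibbs averages of centered overlaps and self-overlaps. Also $T_{ij}=w^i\cdot w^j-v\one_{i=j}-T_iT_j$ and $|T_j|\le2S$. By Lemma~\ref{lem:conc}, it remains to bound $T_i$. If $h=0$, then $b=0$ by symmetry, so $T_i=0$. If $h\ne0$, then $q>0$. Considering separately $|b|^2\ge q/2$ and $|b|^2<q/2$, we get
\[
|T_i|\le\sqrt{2/q}\,|w^i\cdot b|+(4S/q)\,\big||b|^2-q\big| .\qedhere
\]
\end{proof}

Write $\varphi_t$ for the density of $\cN(0,tI)$, and set $v_\delta=v+\delta^2$. For $x\in\R^n$, define
\[
f_\delta(x)=\la\varphi_{\delta^2}(x-Jw)\ra_-,\qquad\Gamma(x)=\frac{f_\delta(x)}{\varphi_{v_\delta}(x)},\qquad\Lambda=n+|x|^2+|\eta|^2 .
\]
Let $\E_0$ denote expectation conditional on $H_-$ and $\eta$.

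\begin{lemma}\label{lem:point}
Let $\epsilon_0=v/(4k)$. For all $x\in\R^n$ and $0<\delta\le1$,
\[
\E_0(\Gamma(x)-1)^{2k}\le C\Lambda^{2k}\la T^{2k}e^{C\Lambda T}\ra_-+\delta^{-2kn}e^{C\Lambda}\la\one_{T>\epsilon_0}\ra_- .
\]
\end{lemma}

\begin{proof}
The left side equals $\la P\ra_-$, where
\[
P=\E_0\prod_{i\le2k}\Big(\frac{\varphi_{\delta^2}(x-T_i\eta-Jw_\perp^i)}{\varphi_{v_\delta}(x)}-1\Big).
\]
We always have $|P|\le\delta^{-2kn}e^{C\Lambda}$. Given $H_-$ and the replicas, the vectors $Jw^i_\perp$ are independent of $\eta$. For $B\subset\{1,\ldots,2k\}$, let $\phi_B$ be the centered Gaussian density on $\R^B$ with covariance $v_\delta I+(T_{ij})_{i,j\in B}$. Then
\[
P=\sum_B(-1)^{|B|}e^{\Psi_B(\mathbf T)},\qquad
\Psi_B(\mathbf T)=\sum_{j\le n}\log\frac{\phi_B\big((x_j-T_i\eta_j)_{i\in B}\big)}{\varphi_{v_\delta}(x_j)^{|B|}} .
\]
Regard this expression as a function of free variables $\mathbf T$ on the cube $\{T\le\epsilon_0\}$. There the covariance matrices are at least $(v/2)I$. Each summand of $\Psi_B$ is a polynomial of degree at most two in $(x_j,\eta_j)$, with coefficients that are smooth in $\mathbf T$ uniformly in $\delta$. So the derivatives of $\Psi_B$ of order at most $2k$ are bounded by $C\Lambda$. Also $\Psi_B(0)=0$. If $P_0$ is the Taylor polynomial of $P$ at zero of degree $2k-1$, it follows that
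\[
|P-P_0|\le C(\Lambda T)^{2k}e^{C\Lambda T}\quad\text{on }\{T\le\epsilon_0\}.
\]
Moreover $|P_0|\le C\Lambda^{2k}$ for all values of the replicas. It therefore suffices to prove $\la P_0\ra_-=0$.

Suppose all variables carrying the label $i$ are zero. Then $\Psi_{B\cup\{i\}}=\Psi_B$ for $B\not\ni i$, so $P=0$. Hence every monomial of $P_0$ carries all $2k$ labels. In such a monomial, let a factor $T_i$ or $T_{ii}$ give weight $1$ to $i$, and let a factor $T_{ij}$ with $i\ne j$ give weight $1/2$ to each of $i,j$. The total weight is the degree, which is less than $2k$. So some label $i$ has weight exactly $1/2$, and the monomial is linear in $w_\perp^i$. Its average over $\rho^i$ is zero, since $\la w_\perp\ra_-=0$.
\end{proof}

Because this estimate is pointwise and conditional on $\eta$, it can be integrated against a measure that depends on $r$ and is far from $\cN(0,v_\delta I)$.

\begin{proposition}\label{prop:tilt}
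Let $\pi$ be a probability on $\cS^n$ that is a measurable function of $(H_-,\eta)$. Put
\[
\omega(\tau,dx)=\pi(\tau)\varphi_{v_\delta}(x-\beta v_\delta\tau)\,dx,\qquad V=\int(\sqrt\Gamma-1)^2\,d\omega .
\]
There is $c_k>0$ such that $\E\min(1,V)^k\le C(n^2/N)^k$ whenever
\begin{equation}\label{eq:range}
n\le c_k\sqrt N,\qquad0<\delta\le1,\qquad n\log(1/\delta)\le c_kN .
\end{equation}
\end{proposition}

\begin{proof}
We have $\min(1,V)^k\le2^k(V_1^k+V_2)$, where
\[
V_1=\int_{\Lambda\le\sqrt N}(\Gamma-1)^2\,d\omega,\qquad V_2=\int_{\Lambda>\sqrt N}(1+\Gamma)\,d\omega .
\]
For any $\pi$, we have $\int\Lambda^{2k}d\omega\le C(n+|\eta|^2)^{2k}$. Given $H_-$, the vector $\eta$ is standard Gaussian or zero. Jensen's inequality and Lemmas~\ref{lem:point} and~\ref{lem:T} therefore give
\begin{align*}
\E V_1^k&\le Cn^{2k}\,\E\la T^{2k}e^{C\sqrt NT}\ra_-+\delta^{-2kn}e^{C\sqrt N}\,\E\la\one_{T>\epsilon_0}\ra_-\\
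&\le C(n^2/N)^k+C\delta^{-2kn}e^{C\sqrt N-cN}.
\end{align*}
The $x$-marginal of $(1+\Gamma)\omega$ has density at most $e^{\beta S|x|_1}(\varphi_{v_\delta}+f_\delta)$. For fixed $H_-$ and $\rho$, the coordinates of $Jw$ are independent centered Gaussians of variance at most $4S^2$. By H\"older's inequality, $\E\int e^{c\Lambda}(1+\Gamma)d\omega\le e^{Cn}$ for small $c$. Hence $\E V_2\le e^{Cn-c\sqrt N}$. The claim follows by taking $c_k$ small.
\end{proof}

The next lemma lowers the resolution from the range \eqref{eq:range} to the scale of the atoms.

\begin{lemma}\label{lem:small}
Let $n\le\sqrt N$, $0<\delta\le\delta_*\le1$ and $\cA=\{\rho:G_-(\rho)\le\delta_*^2\delta^n\}$. For every $\tau\in\cS^n$,
\[
\E\int\big|\big\la\one_\cA\,e^{\beta\tau\cdot y}(\varphi_{\delta^2}-\varphi_{\delta_*^2})(x-y)\big\ra_-\big|\,dx\le e^{Cn}\delta_*^{2/3}.
\]
\end{lemma}

\begin{proof}
We have $\E\la e^{\beta\tau\cdot y}\ra_-\le e^{Cn}$ and $|e^{ta}-1|\le te^{|a|}$ for $0\le t\le1$. So replacing $e^{\beta\tau\cdot y}$ by $e^{\beta\tau\cdot x}$ changes the left side by at most $e^{Cn}\delta_*$. It remains to bound $\E\int e^{\beta\tau\cdot x}|F|\,dx$, where
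$F(x)=\la\one_\cA(\varphi_{\delta^2}-\varphi_{\delta_*^2})(x-y)\ra_-$.

Put $\Delta=|\rho^1-\rho^2|^2/N$ and $\psi(t)=(2\pi(t+\Delta))^{-n/2}$. Integrating in $x$ and then in $J$ gives
\[
\E\int F^2\,dx=\E\big\la\one_{\cA\times\cA}\big[\psi(2\delta^2)-2\psi(\delta^2+\delta_*^2)+\psi(2\delta_*^2)\big]\big\ra_- .
\]
The bracket is at most
$\psi(2\delta^2)-\psi(\delta^2+\delta_*^2)\le\min(\delta^{-n},\,n\delta_*^2\Delta^{-n/2-1})$.
Pairs with $\rho^1=\rho^2$ thus contribute at most $\delta^{-n}\E\sum_{\rho\in\cA}G_-(\rho)^2\le\delta_*^2$. All other pairs have $\Delta\ge1/N$, and $\E\la\one_{\Delta<v}\ra_-\le Ce^{-cN}$ by Lemma~\ref{lem:conc}. Their contribution is at most
\[
n\delta_*^2\big(v^{-n/2-1}+CN^{n/2+1}e^{-cN}\big)\le e^{Cn}\delta_*^2 .
\]
Finally, by H\"older's inequality,
\[
\Big(\E\int e^{\beta\tau\cdot x}|F|\,dx\Big)^3\le\E\int F^2dx\cdot\E\int|F|e^{(3\beta S+1)|x|_1}dx\cdot\int e^{-|x|_1}dx .
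\]
The last two factors are at most $e^{Cn}$.
\end{proof}

We will use the intermediate scale
\begin{equation}\label{eq:star}
\delta_*=e^{-KL},\qquad L=n+\log N .
\end{equation}
Here $K$ is a constant so large that each error of the form $e^{Cn}\delta_*^{2/3}$ below is at most $N^{-k}$. With $K$ fixed, the pair $(n,\delta_*)$ satisfies \eqref{eq:range} as soon as $n\le c\sqrt N$ with $c$ small.

\begin{proof}[Proof of Theorem~\ref{thm:cavity}]
The distance is at most one, so we may assume $n\le c\sqrt N$. Take $M=N$ and let $\pi$ be the point mass at $0$. Then $\|\lambda_n^{\delta_*}-\cN(r,vI)^{\delta_*}\|_\TV^2\le\min(1,V)$, with $V$ computed at scale $\delta_*$. Proposition~\ref{prop:tilt} proves the theorem for $\delta=\delta_*$, and hence for $\delta\ge\delta_*$.

For $\delta<\delta_*$, Lemma~\ref{lem:small} with $\tau=0$ and Lemma~\ref{lem:atoms} give
\[
\E\|\lambda_n^\delta-\lambda_n^{\delta_*}\|_\TV\le N^{-k}+\E\,G\{Y<u+2KL/\sqrt N\}\le N^{-k}+Ce^{-cu_-^2}.
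\]
The $2k$-th moment of this distance is at most its first moment. Since
\begin{equation}\label{eq:gauss}
\|\cN(0,v_\delta I)-\cN(0,v_{\delta_*}I)\|_\TV\le Cn\delta_*^2,
\end{equation}
the triangle inequality finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:local}}\label{sec:local}

Let $n\le\sqrt N$ and $M=N-n$. Write $\sigma=(\tau,\rho)\in\cS^n\times\cS^M$, $J=(g_{ij})_{i\le n<j}$ and $A=(g_{ij}/\sqrt N)_{i,j\le n}$. With $Q(\tau)=\frac\beta2\tau\cdot A\tau$ and $l=(l_1,\ldots,l_n)$,
\begin{equation}\label{eq:cav}
H_N(\sigma)=H_-(\rho)+\beta\tau\cdot y+Q(\tau)+D|\tau|^2+h\sum_i\tau_i,\qquad l=y+A\tau .
\end{equation}
The objects $H_-$, $J$ and $A$ are independent. The term $\tau=0$ shows that $Z_N\ge Z_-$. For $n=1$, this gives $\la e^{cl_1^2}\ra\le C\la e^{cy^2+\beta S|y|}\ra_-$. Integrating in $J$ and using Jensen's inequality, we get, as in \cite{CF},
\begin{equation}\label{eq:int}
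\E\la e^{cl_i^2}\ra+\E e^{c\gamma_i^2}+\E e^{cr_i^2}\le C .
\end{equation}

For finite measures, let $d_H(\alpha,\alpha')^2=\int(\sqrt{d\alpha}-\sqrt{d\alpha'})^2$. On probability measures, $d_H$ dominates total variation and decreases under Markov kernels, and $d_H^2$ is subadditive over products. If $\alpha'$ is a probability, normalizing $\alpha$ at most doubles $d_H(\alpha,\alpha')$. The Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:hel}
\int|F|\,d|\alpha-\alpha'|\le d_H(\alpha,\alpha')\big(\|F\|_{L^2(\alpha)}+\|F\|_{L^2(\alpha')}\big).
\end{equation}

It helps to keep the spins along with the fields. Let $\hat\mu_n$ be the Gibbs law of $(\tau,l)$. Let $\hat\nu_z$ be the law of $(\tau,z+\beta v\tau+\sqrt v\xi)$, where $\tau\sim\pi_z$ and $\xi\sim\cN(0,I)$ are independent. Smoothing acts on the second coordinate, and $\zeta\sim\cN(0,I)$ denotes the smoothing noise.

\begin{proposition}\label{prop:r}
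Under \eqref{eq:range}, $\E\,d_H(\hat\mu_n^\delta,\hat\nu_r^\delta)^{2k}\le C(n^2/N)^k$.
\end{proposition}

\begin{proof}
Let $\alpha$ be the law of $(\tau,y+\delta\zeta)$ under $G$. By \eqref{eq:cav}, its density at $(\tau,r+x)$ is proportional to
\[
e^{Q(\tau)}\pi_r(\tau)\,e^{-\beta^2v|\tau|^2/2}\big\la e^{\beta\tau\cdot Jw}\varphi_{\delta^2}(x-Jw)\big\ra_- .
\]
Put $x'=x+\beta\delta^2\tau$. Completing the square gives
\[
e^{\beta\tau\cdot z}\varphi_{\delta^2}(x-z)=e^{\beta\tau\cdot x'-\beta^2\delta^2|\tau|^2/2}\varphi_{\delta^2}(x'-z).
\]
Since $x'-\beta v_\delta\tau=x-\beta v\tau$, the unnormalized density above equals
\[
e^{Q(\tau)}\,\Gamma(x')\cdot\pi_r(\tau)\varphi_{v_\delta}(x-\beta v\tau).
\]
The factor after the dot is the density of $\hat\nu_r^\delta$. Under this measure, $(\tau,x')$ has the law $\omega$ of Proposition~\ref{prop:tilt} with $\pi=\pi_r$. This choice is allowed because $r=|b|\eta$. Therefore
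\[
d_H(\alpha,\hat\nu_r^\delta)^2\le8\int e^Q(\sqrt\Gamma-1)^2d\omega+8\int(e^{Q/2}-1)^2d\omega .
\]
For each $\tau$, the variable $Q(\tau)$ is centered Gaussian with variance at most $Cn^2/N\le C$, and it is independent of $(\Gamma,\omega)$. Minkowski's inequality for the expectation in $A$ gives
\[
\E_A\,d_H(\alpha,\hat\nu_r^\delta)^{2k}\le CV^k+C(n^2/N)^k .
\]
As $d_H^2\le2$, we may replace $V$ by $\min(1,V)$ and apply Proposition~\ref{prop:tilt}.

The map $(\tau,x)\mapsto(\tau,x+A\tau)$ sends $\alpha$ to $\hat\mu_n^\delta$. It moves $\hat\nu_r^\delta$ by a squared Hellinger distance of at most $\sum_\tau\pi_r(\tau)|A\tau|^2/(4v)$. Since $A$ is independent of $r$, this sum has $k$-th moment at most $C(n^2/N)^k$.
\end{proof}

We now replace the cavity mean $r$ by the Onsager-corrected mean $\gamma$.

\begin{lemma}\label{lem:gamma}
Under \eqref{eq:range}, with a smaller $c_k$, we have $\E\,d_H(\mu_n^\delta,\nu_\gamma^\delta)^{2k}\le C(n^2/N)^k$.
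\end{lemma}

\begin{proof}
For one site, the family $z\mapsto\hat\nu_z$ has Fisher information at most $\beta^2S^2+1/v$. By subadditivity, $d_H(\hat\nu_r,\hat\nu_\gamma)\le C\min(1,|\gamma-r|)$. So it suffices to show
\begin{equation}\label{eq:ons}
\E\min(1,|\gamma-r|)^{2k}\le C(n^2/N)^k .
\end{equation}
We use smoothing at scale one. Let $\chi(\tau,x)=x-\beta v\tau$. Under $\hat\nu_r^1$, its law is $\cN(r,(v+1)I)$. Under $\hat\mu_n^1$, its mean is $\gamma$; let $\Sigma$ be its covariance matrix.

Each entry of $\Sigma$ involves at most two sites. Symmetry between sites, Proposition~\ref{prop:r} with $n=2$, \eqref{eq:hel} and \eqref{eq:int} show that each entry of $\Sigma-(v+1)I$ is $O(N^{-1/2})$ in every moment. Its Hilbert-Schmidt norm is then $O(n/\sqrt N)$ in every moment. In particular, the operator norm $\|\Sigma\|$ has bounded moments.

Put $\epsilon=d_H(\hat\mu_n^1,\hat\nu_r^1)$, and apply \eqref{eq:hel} to the component of $\chi-r$ in the direction of $\gamma-r$. This gives
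\[
|\gamma-r|\le\epsilon\big(\|\Sigma\|^{1/2}+|\gamma-r|+\sqrt{v+1}\big).
\]
Whether $\epsilon\le1/2$ or not, it follows that $\min(1,|\gamma-r|)\le C\epsilon(1+\|\Sigma\|^{1/2})$. The Cauchy-Schwarz inequality and Proposition~\ref{prop:r}, with $2k$ in place of $k$, give \eqref{eq:ons}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Again assume $n\le c\sqrt N$, and take $\delta_*$ as in \eqref{eq:star}. We claim that
\begin{equation}\label{eq:upper}
d_N(n,\delta)\le G\{Y<u+3KL/\sqrt N\}+\mathcal R,\qquad\E\mathcal R^{2k}\le C(n^2/N)^k ,
\end{equation}
for some $\mathcal R\ge0$. The theorem then follows from Lemma~\ref{lem:atoms}.

Lemma~\ref{lem:gamma} bounds the $2k$-th moment of $d_N(n,\delta_*)$, which settles $\delta\ge\delta_*$. Let $\delta<\delta_*$, let $\cA$ be as in Lemma~\ref{lem:small}, and let $\alpha$ be the image under $l$ of $G$ restricted to $\{\rho\in\cA\}$. Decompose $\alpha$ according to $\tau$. The shift $A\tau$ commutes with smoothing, $Z_N\ge Z_-$, and $Q$ is independent of $(H_-,J)$. So Lemma~\ref{lem:small} gives
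\[
\E\|\alpha^\delta-\alpha^{\delta_*}\|_\TV\le\sum_{\tau\in\cS^n}e^{Cn}\delta_*^{2/3}\,\E e^{Q(\tau)}\le N^{-k}.
\]
The configurations with $G(\tau,\rho)\le\delta_*G_-(\rho)$ have total Gibbs mass at most $(2S+1)^n\delta_*$. The mass omitted from $\alpha$ therefore satisfies
\[
G\{\rho\notin\cA\}\le G\{G(\sigma)>\delta_*^3\delta^n\}+N^{-k}=G\{Y<u+3KL/\sqrt N\}+N^{-k}.
\]
Using \eqref{eq:gauss} for the components of $\nu_\gamma$, we obtain
\[
d_N(n,\delta)\le G\{\rho\notin\cA\}+\|\alpha^\delta-\alpha^{\delta_*}\|_\TV+d_N(n,\delta_*)+Cn\delta_*^2 .
\]
The second term is at most one, so its $2k$-th moment is at most $N^{-k}$. This proves \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (a), assume $n\le\sqrt N$ and put $\delta'=\delta/N^2$. Theorem~\ref{thm:local} gives $\E\,d_N(n,\delta')^{2k}\le C(n^2/N)^k$. For fixed disorder, couple $l\sim\mu_n$, $l'\sim\nu_\gamma$ and their noises so that $l+\delta'\zeta=l'+\delta'\zeta'$ with probability $1-d_N(n,\delta')$. Then $|l-l'|_\infty\le2\delta/N$ outside an event of probability at most $d_N(n,\delta')+4ne^{-N^2/2}$.

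Each $l_i'$ is a mixture of Gaussians of variance $v$, so it lies within $2\delta/N$ of $\delta\mathbb Z$ with probability at most $C/N$. Hence $l$ and $l'$ lie in different cubes with probability at most $d_N(n,\delta')+Cn/N$. This proves (a). For (b), take $\delta=1$ and replace the grid by the endpoints of the intervals.

For (c), take $\delta=1/N$. Smoothing a probability $\alpha$ changes $\int U\,d\alpha$ by at most $CN^{-1}\int e^{2c|x|^2}d\alpha$. By \eqref{eq:hel}, the supremum in (c) is at most
\[
C\big(N^{-1}+d_H(\mu_n^\delta,\nu_\gamma^\delta)\big)\int e^{4c|x|^2}d(\mu_n+\nu_\gamma).
\]
For small $c$, the integral has a bounded $4k$-th moment by \eqref{eq:int}. We conclude by Lemma~\ref{lem:gamma} and the Cauchy-Schwarz inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

We first show that heavy configurations can be detected at resolution $\delta$.

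\begin{lemma}\label{lem:vol}
There is a constant $K'$ such that, for all $n$, $\delta$ and every realization of the disorder,
\[
d_N(n,\delta)\ge G\{Y<u-K'L/\sqrt N\}-2/N .
\]
\end{lemma}

\begin{proof}
The set in question is $\mathcal B=\{\sigma:G(\sigma)>\delta^ne^{K'L}\}$, and it has at most $\delta^{-n}e^{-K'L}$ elements. Let $E$ be the union of the balls of radius $\delta\sqrt{K'L}$ about the points $l(\sigma)$, $\sigma\in\mathcal B$. A ball of radius $R$ has volume at most $(2\pi)^{n/2}e^{R^2/2}$, and $\nu_\gamma^\delta$ has density at most $(2\pi v)^{-n/2}$. By scaling and a Chernoff bound for $|\zeta|^2$,
\[
\nu_\gamma^\delta(E)\le v^{-n/2}e^{-K'L/2},\qquad\mu_n^\delta(E)\ge G(\mathcal B)-2^{n/2}e^{-K'L/4}.
\]
Both error terms are at most $1/N$ for large $K'$.
\end{proof}

By monotonicity, the remaining lower bounds need only be proved for $\delta=1$. Give each replica its own noise $\zeta^a$, include the noise in $\la\cdot\ra$, and set
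\[
x_i=(l_i^1+\zeta_i^1)-(l_i^2+\zeta_i^2).
\]
For fixed $n$, the vector $r$ converges in law to $\cN(0,qI)$. By Proposition~\ref{prop:r} and \eqref{eq:int}, any fixed collection of the variables $\sigma_i^a,x_i$ converges under $\E\la\cdot\ra$, in law and with all moments. In the limit, different sites are independent, and
\begin{equation}\label{eq:lim}
x_i=\beta v(\sigma_i^1-\sigma_i^2)+\sqrt{2(v+1)}\,\xi_i,\qquad\E\sigma_i^a\sigma_i^b=q+v\one_{a=b},
\end{equation}
where the $\xi_i$ are standard Gaussians independent of the spins.

Write $\partial_{ij}=\partial/\partial g_{ij}$. For a function $F$ of $m$ replicas,
\begin{equation}\label{eq:der}
\partial_{ij}\la F\ra=\la\partial_{ij}F\ra+\frac\beta{\sqrt N}\la FB_{ij}^{(m)}\ra,\qquad
B_{ij}^{(m)}=\sum_{a\le m}\sigma_i^a\sigma_j^a-m\sigma_i^{m+1}\sigma_j^{m+1}.
\end{equation}
Also $\partial_{ij}x_i=(\sigma_j^1-\sigma_j^2)/\sqrt N$.

\begin{lemma}\label{lem:one}
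For large $N$, we have $\E\,d_N(1,1)\ge c/\sqrt N$.
\end{lemma}

\begin{proof}
Let $\kappa=2\pi/(\beta v)$ and $F(x)=\cos\kappa x$. The spins are integers and $F$ has period $\beta v$. So the mean of $F(x_1)$ under $(\nu_\gamma^1)^{\otimes2}$ is $e^{-(v+1)\kappa^2}$, whatever the value of $\gamma$. We show that $\la F(x_1)\ra$ fluctuates.

Let $\Upsilon=N^{-1/2}\sum_{j\ge2}(g_{1j}^2-1)$. Two integrations by parts and \eqref{eq:der} give
\[
\sqrt N\,\E\Upsilon\la F\ra=\frac1N\sum_{j\ge2}\E\big\la F''(\sigma_j^1-\sigma_j^2)^2+2\beta F'(\sigma_j^1-\sigma_j^2)B_{1j}^{(2)}+\beta^2FB_{1j}^{(2)}B_{1j}^{(3)}\big\ra,
\]
where $F,F',F''$ are evaluated at $x_1$. The sums over $j$ produce overlaps, which Lemma~\ref{lem:conc} lets us replace by $p$ and $q$. The right side becomes
\[
\E\la2vF''+F'P_1+FP_2\ra+o(1),
\]
with fixed polynomials $P_1,P_2$ in $\sigma_1^1,\ldots,\sigma_1^4$. The same identity with $F\equiv1$ shows that $\E\la P_2\ra\to0$.

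In the limit \eqref{eq:lim}, periodicity makes $F(x_1)$ and $F'(x_1)$ independent of the spins, and $F'(x_1)$ has mean zero. Therefore
\[
\sqrt N\,\E\Upsilon\la F\ra\to-2v\kappa^2e^{-(v+1)\kappa^2}\ne0 .
\]
Write $d=d_N(1,1)$. We have $\E\Upsilon=0$ and $|\la F\ra-e^{-(v+1)\kappa^2}|\le4d$. Using Theorem~\ref{thm:local} in the last step,
\[
cN^{-1/2}\le\E|\Upsilon|d\le(\E d)^{1/2}(\E\Upsilon^4\,\E d^2)^{1/4}\le C(\E d)^{1/2}N^{-1/4}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:many}
For large $N$ and $2\le n\le c\sqrt N$, we have $\E\,d_N(n,1)\ge cn/\sqrt N$. If $n/\sqrt N\to\infty$, then $d_N(n,1)\to1$ in probability.
\end{lemma}

\begin{proof}
We test the measures $\alpha=(\mu_n^1)^{\otimes2}$ and $\alpha'=(\nu_\gamma^1)^{\otimes2}$ with the statistic
\[
\Theta=\sum_{i<j\le n}g_{ij}x_ix_j .
\]
Under $\alpha'$, the $x_i$ are independent and symmetric, with moments bounded uniformly in $\gamma$. In the expansion of $\Theta^4$, only terms in which every site occurs an even number of times survive, and there are $O(n^4)$ of them. Thus
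\begin{equation}\label{eq:null}
\int\Theta\,d\alpha'=0,\qquad\E\int\Theta^4d\alpha'\le Cn^4 .
\end{equation}

To compute moments under $\alpha$, put
\[
W_{ij}^{(m)}=(\sigma_i^1-\sigma_i^2)x_i+(\sigma_j^1-\sigma_j^2)x_j+\beta x_ix_jB_{ij}^{(m)} .
\]
In the limit \eqref{eq:lim}, $\E x_i\sigma_i^a$ equals $\beta v^2$, $-\beta v^2$ and $0$ for $a=1$, $a=2$ and $a\ge3$. So for $m\ge2$, the limiting mean of $W_{ij}^{(m)}$ is $\theta=4\beta v^2+2\beta^3v^4>0$. By integration by parts and the independence of sites in the limit,
\[
\sqrt N\,\E g_{12}\la x_1x_2\ra=\E\la W_{12}^{(2)}\ra\to\theta,\qquad
N\,\E g_{12}g_{34}\la x_1x_2x_3x_4\ra=\E\la W_{12}^{(2)}W_{34}^{(3)}\ra\to\theta^2 .
\]
More generally, consider a term of $\E\la\Theta^2\ra$ or $\E\la\Theta^4\ra$ in which exactly $j$ couplings occur only once. Integrating by parts in these couplings and using \eqref{eq:der} and \eqref{eq:int} shows that the term is $O(N^{-j/2})$. The fourth moment has $O(n^{4+j})$ such terms. With $\bar\Theta=\theta\binom n2/\sqrt N$, we conclude that, uniformly in $n\ge2$,
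\begin{gather}
\E\la\Theta\ra=(1+o(1))\bar\Theta,\qquad\E\la\Theta^2\ra=(1+o(1))\bar\Theta^2+O(n^2),\label{eq:alt}\\
\E\la\Theta^4\ra\le Cn^4\quad\text{if }n\le\sqrt N.\label{eq:four}
\end{gather}

Write $d=d_N(n,1)$. Suppose $n\le c\sqrt N$. The measure $\varrho=|\alpha-\alpha'|$ has mass at most $4d$. By \eqref{eq:hel}, Lemma~\ref{lem:gamma}, \eqref{eq:null} and \eqref{eq:four}, we have $\E\int\Theta^2d\varrho\le Cn^3/\sqrt N$. Hence
\[
\frac{cn^4}N\le\Big(\E\int|\Theta|\,d\varrho\Big)^2\le4\,\E d\cdot\frac{Cn^3}{\sqrt N},
\]
which is the first claim.

Suppose $n/\sqrt N\to\infty$, so that $\bar\Theta/n\to\infty$. By \eqref{eq:alt}, \eqref{eq:null} and Chebyshev's inequality, $\E\alpha\{\Theta>\bar\Theta/2\}\to1$ and $\E\alpha'\{\Theta>\bar\Theta/2\}\to0$. Coupling the two replicas separately gives $\|\alpha-\alpha'\|_\TV\le1-(1-d)^2$. So $d\to1$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
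Part (i) follows from Lemmas~\ref{lem:one} and~\ref{lem:many} and the monotonicity of $d_N$ in $n$ and $\delta$.

Part (ii) is trivial for $n>c\sqrt N$. Otherwise, \eqref{eq:upper} with $k=1$ and Lemma~\ref{lem:vol} give
\[
\big|d_N(n,\delta)-G\{Y<u\}\big|\le G\{|Y-u|\le CL/\sqrt N\}+\mathcal R+2/N .
\]
By Lemma~\ref{lem:atoms}, the right side has expectation at most $CL/\sqrt N$.

In (iii), sufficiency is Theorem~\ref{thm:local}. Conversely, suppose $d_N(n,\delta)\to0$ in probability, and hence in mean. Then (i) gives $n=o(\sqrt N)$, and (ii) gives $\E\,G\{Y<u\}\to0$. The last claim of Lemma~\ref{lem:atoms} forces $u\to-\infty$.

In (iv), the case $n/\sqrt N\to\infty$ follows from Lemma~\ref{lem:many}. If $u\to+\infty$, we may therefore pass to a subsequence along which $n=O(\sqrt N)$. Then $L=O(\sqrt N)$, and the claim follows from Lemma~\ref{lem:vol} because $Y$ is sub-Gaussian.
\end{proof}

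\end{document}
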